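# The Worst-Case Number of Agents Needed for Identifiability in Distributed Gradient Based Q-Learning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Distributed Greedy-GQ minimizes a weighted sum of projected Bellman errors, one for each agent's stationary behavior policy. We determine how many agents this criterion needs, with a greedy target, to single out a linearly representable optimal Q-function. The behaviors may be designed from the features but must work for every transition law. With $n$ states, $m$ actions and discount factor $\gamma$, one agent suffices if $\gamma^2m\le1$. If $\gamma^2m>1$, the worst-case number is $\Theta(n)$, already for a number of features that depends only on $m$ and $\gamma$. For randomized behaviors and arbitrarily many agents, we also construct problems in which the mean ordinary differential equation (ODE), suitably initialized, keeps a suboptimal action for a time of order $n^{1-\eta}$. There the number of features depends only on $m$, $\gamma$ and $\eta>0$. The lower bounds concern this criterion and its ODE, not arbitrary learning algorithms.**

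## I. Introduction

Stanković, Beko and Stanković [1] proposed a consensus version of Greedy-GQ [2], in which $N$ agents explore copies of one Markov decision process (MDP) with different *stationary behavior policies*. Their convergence result rests on a nonsingularity condition, assumption (A9) of [1]. They note that the freedom to weight the agents relaxes this condition. We ask how far the relaxation can go: *how many agents are needed to remove the degeneracy for all transition laws?*

The single-agent problem is well studied. Conditions on the behavior policy that make linear Q-learning stable appear in [3], [4]. Without them, the projected Bellman equation can have several solutions or none [5], [6]. In policy evaluation, a singular moment matrix prevents a broad class of linear estimators from identifying the value function [7]; see also [8].

There are also information-theoretic lower bounds. Those of [9] are exponential in the feature dimension and arise because the data miss the informative state-action pairs. Those of [10] concern sample size, for a data distribution fixed by the construction. Agents are counted in [11], where each contributes a single episode per phase. These results cover all algorithms, and in that respect they are stronger than ours. They do not say whether a few well-designed, fully exploring agents with exact steady-state moments remove the degeneracy. We know of no earlier lower bound on the number of such agents that grows with the state space.

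We settle this number up to a factor depending on $m$ and $\gamma$. For $\gamma^2m\le1$, one uniform behavior suffices, essentially by the argument of [3], [4]. In general, $(m-1)n+1$ behaviors suffice. Our main result is that, for $\gamma^2m>1$, *a number of agents proportional to $n$ can be necessary with a constant number of features*. A second lower bound covers randomized designs of any size.

The hard MDPs contain a combination lock, a familiar device (cf. [11]), and two difficulties arise. First, the correct actions must be greedy for a low-dimensional linear function, yet hidden from a designer who knows the features. We hide them in small displacements from a random affine function, an idea related to the separation of sign-rank from discrepancy in [12]. Second, the moments of all agents must cancel *exactly*. We achieve this with a recurrent sub-MDP built on $O(N)$ states.

Section II states the problem and Section III builds the model. The theorems are proved in Section IV, and Section V gives a small example.

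## II. Problem Formulation. Identifying Networks

Consider an MDP with $n$ states, actions $1,\dots,m$ ($m\ge2$), kernel $P$, expected reward $r$ and discount factor $\gamma\in(0,1)$. For features $\phi(s,a)\in\mathbb R^p$, put
$$Q_\theta=\theta^T\phi,\qquad V_\theta(s)=\max_aQ_\theta(s,a),\qquad \delta_\theta=r+\gamma PV_\theta-Q_\theta .$$
A policy is *fully mixed* if all its action probabilities are positive. We assume:

(A1) The state chain has a unique stationary distribution under every stationary policy, and is irreducible under fully mixed policies.

(A2) The optimal Q-function satisfies $Q^*=Q_{\theta^*}$ for some $\theta^*$.

Agent $i$ follows a stationary policy $\pi_i$, with steady-state law $\mu_i$ and expectation $E_i$. Let $F_i(\theta)=E_i\{\phi\,\delta_\theta\}$ and $C_i=E_i\{\phi\phi^T\}$. For the greedy target, the criterion of [1] is
$$J(\theta)=\sum_{i=1}^Nq_iF_i(\theta)^TC_i^{+}F_i(\theta),\tag{1}$$
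where $^+$ denotes the pseudoinverse, $q_i>0$ and $\sum_iq_i=1$. It vanishes exactly when all $F_i(\theta)$ vanish, in particular at $\theta^*$.

With this normalization of the weights, the slow mean ODE of [1] is
$$\dot\theta=\sum_{i=1}^Nq_iA_i(\theta)^TC_i^+F_i(\theta),\qquad A_i(\theta)=E_i\{\phi(s,a)[\phi(s,a)-\gamma\hat\phi_\theta(s')]^T\}.\tag{2}$$
Here $\hat\phi_\theta(s')$ is the feature vector of a greedy action, or any average of such vectors. Solutions are understood to be absolutely continuous. The reward enters (1) and (2) only through $b_i=E_i\{\phi r\}$.

*Definition 1:* A family of behaviors is *identifying* for $\phi$ if, for all $P$ and $r$ satisfying (A1) and (A2), $J(\theta)=0$ implies $Q_\theta=Q^*$. The least size of such a family is $N^*(\phi)$.

## III. Model of the Hard Problems

Let $\gamma^2m>1$ and set
$$\epsilon=\frac{\gamma^2-1/m}{14},\qquad \lambda=\gamma(1-3\epsilon),\qquad H=\lceil1/\epsilon\rceil,\qquad\text{so that}\quad\lambda^2\ge\frac1m+8\epsilon.\tag{3}$$
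The model has positive integer parameters $d$ and $\ell$, independent of $n$, and a depth $L$ with $\ell\le L=O(\log n)$. Put
$$K=\lfloor n^{1/(d+7m)}\rfloor,\qquad M=K^7,\qquad u_e=\gamma\lambda^L/8 .$$
Throughout, $n$ is sufficiently large. The letter $C$ denotes constants independent of $n$ and of the agents, and $\mathbf e_j$ denotes a unit vector.

*1) States and Features:* The *key* consists of $m\times(d+1)$ matrices $B_0,\dots,B_{\ell-1}$ with independent centered Gaussian entries of variance $K^6$. For $k=1,\dots,L$ and $x\in\{1,\dots,K\}^d$, define
$$\psi_k(x)=\sum_{j<\ell}k^jB_j\,[1\;\;x^T]^T\in\mathbb R^m .$$
Let $\Omega$ be the event that the entries of all the matrices $\sum_jk^jB_j$ are at most $K^4$ in modulus. By Chebyshev's inequality, $\Pr\{\Omega\}\to1$. On $\Omega$ we have $\|\psi_k(x)\|_\infty\le K^6/2$.

A *type* in *layer* $k$ is a triple $(k,x,y)$ with $y\in\mathbb Z^m$ and $\|y\|_\infty\le K^6$. Its displacement is $z=y-\psi_k(x)$. The type is *good* if
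$$z\in\Gamma:=\bigcup_{a=1}^m\big(H\mathbf e_a+[0,1)^m\big).$$
On $\Omega$, each pair $(k,x)$ has exactly $m$ good types.

The state space consists of six special states $\mathsf o,\mathsf c,\mathsf e,\mathsf t,\mathsf t_+,\mathsf t_-$ and a *pool* of $n-6$ copies of types. Each type receives at least $1+\lfloor n\Pr\{\text{it is good}\}/(2LmK^d)\rfloor$ copies. This is possible because these numbers sum to at most $n/2+o(n)$.

For a state $s$ in layer $k$, let $n_s$ be the number of copies of its type, and put $\chi_k(s)=1_\Gamma(z)/(mK^dn_s)$. On $\Omega$, $\chi_k$ is a probability distribution on layer $k$. Moreover,
$$E\chi_k(s)\le2L/n.\tag{4}$$

There are $p=3+\ell m(d+1)$ features, each equal to zero where not specified.

- $\phi_1$ equals $\gamma u_e$ at $(\mathsf c,1)$. For every action, it equals $u_e,1,M,-M$ at $\mathsf e,\mathsf t,\mathsf t_+,\mathsf t_-$, respectively.
- $\phi_2$ equals 1 at $(\mathsf c,a)$ for $a\ne1$.
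- At a pool state of type $(k,x,y)$ and action $a$, the remaining features equal $\gamma\lambda^{k-1}/(H+1)$ times $y_a$, $1_{\{a=a'\}}k^j$ and $1_{\{a=a'\}}k^jx_l$, for $a'\le m$, $j<\ell$ and $l\le d$.

The features are linearly independent. *Neither the states nor the features depend on the realized key.* Each key determines a parameter $v$, with $v_1=1$ and $v_2=0$, such that $u:=Q_v$ satisfies
$$u(s,a)=\gamma\lambda^{k-1}\frac{z_a}{H+1}\quad\text{on the pool}.\tag{5}$$
Write $V=V_v$ and $\Delta=\gamma PV-u$. For a measure $\nu$, write $\nu(V)=\sum_s\nu(s)V(s)$.

*2) Transitions and Rewards:* Fix a key in $\Omega$. All probability not assigned below goes to $\mathsf o$.

From $\mathsf o$ the chain moves uniformly to $\mathsf o,\mathsf c,\mathsf e$. The pair $(\mathsf c,1)$ leads to $\mathsf e$. From $\mathsf e$ the next state is drawn according to $\kappa\nu$, where $\kappa\in(0,1]$ and $\nu$ is a subprobability on the pool and $\mathsf t$.

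Given a set $U$ of pool states, the good states outside $U$ are *lock states*. All other pool states are *toll states*.

- From a lock state in layer $k$, action $a$ leads to a state drawn according to $\frac{z_a}{H+1}\nu_{k-1}$. Here $\nu_0$ is the unit mass at $\mathsf t$, and $\nu_k$ is a subprobability on $\mathsf t$ and layers $1,\dots,k$ with $\nu_k(V)=\lambda^k$.
- A toll pair $(s,a)$ has a subprobability $P_0(\cdot|s,a)$ on the toll states, of mass $|P_0|\le1/2$, and a *toll* $\zeta(s,a)\in[1/8,\,1-|P_0|]$. The chain follows $P_0$, or moves to $\mathsf t_\pm$ with probabilities $(\zeta\pm\zeta')/2$, where $\zeta'=(u/\gamma-P_0V)/M$.

Since $|\zeta'|\le4/K<1/8$, the last two probabilities are positive. Both rules give $\Delta=0$ on the pool.

Every policy reaches $\mathsf o$ from every state. Hence (A1) holds as soon as $\mathsf t$ and all pool states are reachable from $\nu$.

Define two parameters and two rewards by
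$$\theta^{(0)}=\mathbf e_2,\qquad\theta^{(1)}=\mathbf e_2+\frac{2v}{\gamma u_e},\qquad r^{(j)}=Q_{\theta^{(j)}}-\gamma PV_{\theta^{(j)}}.$$
The optimal Q-function for $r^{(j)}$ is $Q_{\theta^{(j)}}$, so (A2) holds. Also $|r^{(0)}|\le1$, and
$$Q_{\theta^{(0)}}(\mathsf c,\cdot)=(0,1,\dots,1),\qquad Q_{\theta^{(1)}}(\mathsf c,\cdot)=(2,1,\dots,1).\tag{6}$$
Thus no action at $\mathsf c$ is optimal for both rewards. Let $J^{(j)}$ and $b_i^{(j)}$ correspond to $r^{(j)}$.

Start agent $i$ from a subprobability $\nu$, and stop it at $\mathsf o$. Define its *cost*, which is linear in $\nu$, by
$$G_i(\nu)=\Pr\{\text{it visits }\mathsf t\}+M^2\Pr\{\text{it visits }\mathsf t_+\text{ or }\mathsf t_-\}.$$

*Lemma 1:* Suppose that $\gamma\nu(V)\ge2u_e$ and $0\le g\le u_e^2$. Take $\kappa=u_e^2/(\gamma u_e\nu(V)-g)\in(0,1]$. Then
$$E_i\{\phi\Delta\}=\kappa\mu_i(\mathsf e)\,(g-G_i(\nu))\,\mathbf e_1.\tag{7}$$
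For the reward $r^{(0)}$ and any $\tau\ge0$, we have $F_i(\theta^{(0)}+\tau v)=\tau E_i\{\phi\Delta\}$. Furthermore, $b_i^{(0)}-b_i^{(1)}=2E_i\{\phi\Delta\}/(\gamma u_e)$, and
$$J^{(0)}(\theta^{(1)})=J^{(1)}(\theta^{(0)})\le\frac4{\gamma^2u_e^4}\sum_iq_i(g-G_i(\nu))^2.\tag{8}$$

*Proof:* The features vanish at $\mathsf o$, and $\Delta$ vanishes at $\mathsf c$ and on the pool. At the other four states, $\phi=u\,\mathbf e_1$. The choice of $\kappa$ gives $u\Delta=\kappa g$ at $\mathsf e$, while $u\Delta=-u^2$ at $\mathsf t$ and $\mathsf t_\pm$. An excursion from $\mathsf o$ visits $\mathsf e$ at most once, and reaches $\mathsf t$ or $\mathsf t_\pm$ only through $\mathsf e$. Averaging over excursions gives (7).

We have $V_{\theta^{(0)}+\tau v}=\tau V$ except at $\mathsf c$, which is entered only from $\mathsf o$. Away from $\mathsf o$, the residual of $\theta^{(0)}+\tau v$ under $r^{(0)}$ is therefore $\tau\Delta$. The residual of $\theta^{(1-j)}$ under $r^{(j)}$ is $r^{(j)}-r^{(1-j)}$. These two facts give the stated identities.

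Finally, the support of $\phi_1$ is disjoint from those of the other features, and $E_i\{\phi_1^2\}\ge\mu_i(\mathsf e)u_e^2$. Substituting in (1) gives (8). ■

The task is now to give all agents the same small cost.

*3) Hiding the Key:* Write $\pi(s,a)=(\pi_i(a|s))_{i\le N}$ and $G=(G_i)_{i\le N}$. Vectors in $\mathbb R^N$ are multiplied componentwise, and scalars are identified with constant vectors.

Let $\bar z$ be the mean of the coordinates of $z$, and put
$$f_a(z)=\frac{(z_a-\bar z)1_\Gamma(z)}{m(H+1)}.$$
By symmetry, $\int f_a=0$. Let $\bar\pi_k(x,y,a)$ be the average of $1_{\{s\notin U\}}\pi(s,a)$ over the copies $s$ of $(k,x,y)$, and zero if there are no copies. Splitting $z_a=\bar z+(z_a-\bar z)$ gives
$$\sum_{s\notin U}\sum_a\chi_k(s)\pi(s,a)\frac{z_a}{H+1}=\bar\rho_k+D_k,\qquad 0\le\bar\rho_k\le\frac1m+\epsilon.\tag{9}$$
Here $\bar\rho_k=\sum_{s\notin U}\chi_k(s)\bar z/(H+1)$ is a scalar, and
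$$D_k=K^{-d}\sum_{a,x,y}f_a(y-\psi_k(x))\,\bar\pi_k(x,y,a).\tag{10}$$

*Lemma 2:* Let $f^1,\dots,f^\ell$ be fixed bounded measurable functions on $\mathbb R^m$, with compact support and vanishing moments of all orders below $d$. Let $k_1,\dots,k_\ell$ be distinct layers. If the vectors $\xi(x_1,y_1,\dots,x_\ell,y_\ell)$ lie in the unit ball of a Hilbert space and do not depend on the key, then
$$E\Big\|\sum_{x_1,y_1,\dots,x_\ell,y_\ell}\xi(x_1,y_1,\dots,x_\ell,y_\ell)\prod_{j=1}^\ell K^{-d}f^j(y_j-\psi_{k_j}(x_j))\Big\|^2\le CK^{-d\ell}.$$

*Proof:* The Vandermonde matrix of $k_1,\dots,k_\ell$ has a nonzero integer determinant and norm at most $\ell L^\ell$. Its least singular value is thus at least $(\ell L^\ell)^{-\ell}\ge1/K$. Hence the coefficients of $\psi_{k_1},\dots,\psi_{k_\ell}$ have joint covariance at least $K^4I$.

In distribution, these coefficients are independent Gaussians of variance $K^4$ plus an independent shift. Conditioning on the shift, we may take the $\psi_{k_j}$ independent, with arbitrary means.

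Consider one factor, and put $S_x=\sum_yf(y-\psi(x))\xi(x,y)$. Then $\|S_x\|\le C$. For $x\ne x'$, the Gram determinant of $(1,x)$ and $(1,x')$ is a positive integer. Given $\psi(x')$, the vector $\psi(x)$ is therefore Gaussian with some mean $\bar\psi$ and covariance $\sigma^2I$, where
$$\sigma^2\ge K^4/(1+dK^2)\ge K^2/(d+1).$$

Expand the Gaussian density in a Taylor series with remainder of order $d$. The polynomial terms integrate to zero against $f$, so
$$\big|E\{f(y-\psi(x))\mid\psi(x')\}\big|\le C\sigma^{-m-d}e^{-\|y-\bar\psi\|/\sigma}.$$
Summing over $y$ gives $|E\langle S_x,S_{x'}\rangle|\le CK^{-d}$. Including the $K^d$ diagonal terms, we obtain $E\|K^{-d}\sum_xS_x\|^2\le CK^{-d}$.

For several factors, regard the sum over the other factors as an element of the Hilbert space of square-integrable functions of the other $\psi_{k_j}$, and use induction. ■

*4) Equalizing the Agents:* A *word* $\omega$ is a sequence of between 1 and $\ell$ pool state-action pairs with distinct states. Put $\pi(\omega)=\prod_{(s,a)\in\omega}\pi(s,a)\in\mathbb R^N$.

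*Lemma 3:* Let $T\ge1$ be an integer, $N\le n$ and $n\ge\max\{2^{\ell+3},4^{T+1}\}$. For any $N$ behaviors there are a set $U$ of at most $8\ell^2N$ pool states and a normed subspace $(\mathcal E,|\cdot|)$ of $\mathbb R^N$ with the following properties.

a) If $1\le j\le T$ and the words $\omega_1,\dots,\omega_j$ avoid $U$, then $\pi(\omega_1)\cdots\pi(\omega_j)$ belongs to $\mathcal E$ and has norm at most $n^{5j}$.

b) Let $Z\supseteq U$ be a nonempty set of toll states, and let $\xi\in\mathcal E$ with $|\xi|\le1$. One can choose $P_0$, tolls and a probability distribution $\nu_Z$, all on $Z$, such that all of $Z$ is reachable from $\nu_Z$ and
$$G(\nu_Z)=M^2\big(\tfrac12+n^{-2}\xi\big).$$

*Proof:* A *system* is a family of pairs $(g,\omega)$, where $g\in\mathbb R^N$ and the words have pairwise disjoint sets of states. The *output* of a pair is $w=(1+g)\pi(\omega)$. For a vector in the span of the outputs, define its norm as the least Euclidean norm of a coefficient vector representing it.

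We start from the empty system and perform $2T$ stages. After stage $t$ there will be at most $2N$ pairs, and the norm is denoted by $|\cdot|_t$. Each stage has two steps.

*Adding.* Consider families of new pairs with $|g|_{t-1}\le n^{-3}$, whose words avoid each other and the current system. Among those with linearly independent outputs, choose one of maximal size and then of maximal volume. The maximum exists by compactness. Add this family, which has at most $N$ pairs. Let $U_t$ be the set of states now in use, so $|U_t|\le3N\ell$.

Suppose that $\omega$ avoids $U_t$ and $|g|_{t-1}\le n^{-3}$. By maximality of the size, $(1+g)\pi(\omega)$ is a combination of the new outputs. Its coefficients have modulus at most 1, since otherwise an exchange would increase the volume. This is the barycentric spanner argument [13].

*Deleting.* Keep a permanent list of the vectors $w$ and $n^3g$ of all pairs ever added. Let $\Phi$ be the sum of their squared norms in the current system. The adding step raises $\Phi$ by at most $2N$.

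While there are $N'>2N$ pairs, delete one by the rule of [14], [15], which we recall. On the span of the outputs, put $\Sigma=\sum_jw_jw_j^T$, so that $|h|^2=h^T\Sigma^{-1}h$. Define
$$l_j=w_j^T\Sigma^{-1}w_j\le1,\qquad \Phi^j=\sum_{h\text{ listed}}(h^T\Sigma^{-1}w_j)^2 .$$
If $l_j<1$, deleting pair $j$ preserves the span. By the Sherman–Morrison formula, it raises $\Phi$ by $\Phi^j/(1-l_j)$. Since $\sum_j\Phi^j=\Phi$ and $\sum_j(1-l_j)\ge N'-N$, some such deletion multiplies $\Phi$ by at most $1+1/(N'-N)$.

All deletions of one stage together multiply $\Phi$ by at most $(2N+1)/(N+1)<2$. Its value after stage $t$ therefore satisfies
$$\Phi_t\le2(\Phi_{t-1}+2N),\qquad\text{whence}\quad\Phi_t\le4N\,4^T\le n^2.\tag{11}$$

*Part a).* Suppose that $\omega$ avoids $U_t$ and $|g|_{t-1}\le n^{-3}$. The adding step, (11) and the Cauchy–Schwarz inequality give $|(1+g)\pi(\omega)|_{t'}\le n^{3/2}$ for all $t'\ge t$. Subtract the case $g=0$ and rescale. For every $g$ in the span after stage $t-1$, we obtain
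$$|\pi(\omega)|_{t'}\le n^5,\qquad|g\,\pi(\omega)|_{t'}\le n^5|g|_{t-1}\qquad(t'\ge t).\tag{12}$$

Let $U$ consist of the states of the final system and the states lying in more than $T/\ell$ of the sets $U_t$. Then $|U|\le2N\ell+6N\ell^2$. Let $(\mathcal E,|\cdot|)$ be the final span with its norm.

A word avoiding $U$ avoids at least $T$ of the $2T$ sets $U_t$. Any $j\le T$ such words can thus be assigned to distinct stages whose sets they avoid. Multiply them in the order of these stages and apply (12) repeatedly. This proves a).

*Part b).* Let the final pairs be $(g_j,\omega_j)$, $j\le N'$, where $N'\le2N$. By (11), $g_j=\sum_k\Lambda_{jk}w_k$ with $|\Lambda_{jk}|\le n^{-2}$. Put
$$\beta=2^{-\ell-2}/n,\qquad\Lambda'_{jk}=\Lambda_{jk}-\beta\sum_l\Lambda_{lk},\qquad\text{so that}\quad|\Lambda'_{jk}|\le2n^{-2}\le\beta.$$
Define $P_0$ at the $l$-th state of $\omega_k$ as follows.

- If the action agrees with the word and the state is not the last, move to the next state of the word with probability $1/2$.
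- If the action disagrees, move to the first state of each $\omega_j$ with probability $2^{l-1}\beta$.
- At the last pair of the word, move to the first state of each $\omega_j$ with probability $2^{l-1}(\beta+\Lambda'_{jk})$.

In each case $|P_0|\le1/2$. On the rest of $Z$ put $P_0=0$.

Give weight $1-\beta N'$ to the first state of each word, and weight 1 to each state of $Z$ outside the words. Divide by the total weight $n'\le n$ to obtain $\nu_Z$. All of $Z$ is then reachable.

Let $Y_j/n'\in\mathbb R^N$ be the agents' expected numbers of visits to the first state of $\omega_j$. The factors $2^{l-1}$ cancel the continuation probabilities, so
$$Y_j=1-\beta N'+\sum_k\big(\beta+\Lambda'_{jk}\pi(\omega_k)\big)Y_k.$$
This system has a unique solution because $2\beta N'<1$. Substitution shows that the solution is $Y_j=1+g_j$. If $\omega_k$ has length $\ell_k$, its last pair is therefore visited $2^{1-\ell_k}w_k/n'$ times in expectation.

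Write $\xi=\sum_k\xi_kw_k$ with scalars $|\xi_k|\le1$. Give every pair the toll $(1-|P_0|)/2$. At the last pair of $\omega_k$, add $n^{-2}n'2^{\ell_k-1}\xi_k$. This addition has modulus at most $1/16$, so the tolls are admissible.

The chain leaves $Z$ exactly once before reaching $\mathsf o$. The basic tolls thus contribute $1/2$ to the probability of visiting $\mathsf t_\pm$. The additions contribute $n^{-2}\xi$. ■

## IV. Identifiability Analysis

*Theorem 1:* For every feature map, $N^*(\phi)\le(m-1)n+1$. If $\gamma^2m\le1$, the uniform behavior alone is identifying.

*Proof:* Let $J(\theta)=0$. Put $u=Q_\theta-Q^*$, $W=V_\theta-V_{\theta^*}$ and $f=u\cdot(u-\gamma PW)$. By (A2), $E_if=-(\theta-\theta^*)^TF_i(\theta)=0$ for every agent.

Let $\pi$ be a fully mixed policy that, in each state, gives probability at least $\gamma^2$ to a maximizer of $|u(s,\cdot)|$. Since $|W(s)|\le\max_a|u(s,a)|$, stationarity gives $\gamma^2E_\pi W(s')^2\le E_\pi u^2$. If $E_\pi f=0$, then
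$$E_\pi\big(u(s,a)-\gamma W(s')\big)^2=2E_\pi f-E_\pi u^2+\gamma^2E_\pi W(s')^2\le0.$$
Hence $u=\gamma PW$ everywhere, so $\|u\|_\infty\le\gamma\|u\|_\infty$ and $u=0$. When $\gamma^2m\le1$, the uniform policy is such a $\pi$. This proves the second claim.

For the first claim, use the uniform behavior and one further behavior for each pair $(s,a)$ with $a<m$. The latter is uniform except at $s$, where it mixes the uniform law and action $a$ equally.

Poisson's equation for the uniform policy supplies a function $h$ on the states such that $\tilde f=f+Ph-h$ has zero mean over the actions in each state. By stationarity, $f$ and $\tilde f$ have the same mean under every policy. The agent attached to $(s,a)$ therefore forces $\tilde f(s,a)=0$. Thus $\tilde f\equiv0$, and $E_\pi f=0$ for every $\pi$. The preceding paragraph gives $u=0$. ■

*Theorem 2:* Let $\gamma^2m>1$. There are $p$, $n_0$ and $c>0$, depending only on $m$ and $\gamma$, such that for every $n\ge n_0$ some $p$ linearly independent features on $n$ states have the following property.

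For any $N\le cn$ stationary behaviors there are a kernel satisfying (A1) and two rewards satisfying (A2) and (6) such that, for all weights:

a) $b_i^{(0)}=b_i^{(1)}$ for every $i$, so the two rewards give the same criterion (1) and the same ODE (2);

b) $J^{(0)}$ vanishes on an unbounded ray, and every greedy policy on that ray loses at least 1 at $\mathsf c$, although $|r^{(0)}|\le1$.

In particular, $cn<N^*(\phi)\le(m-1)n+1$.

*Proof:* Use the model of Section III with
$$d=1,\qquad\ell=\max\{14(7m+1),\lceil4/\epsilon\rceil\},\qquad L=\lceil2\epsilon^{-1}\ln n\rceil,\qquad c=\frac{\epsilon}{32\ell^2}.$$
For $T=\lceil L/\ell\rceil$ we have $4^{T+1}=O(n^{\ln2})$, so Lemma 3 applies. Take its set $U$ and its norm $|\cdot|$. Neither depends on the key.

*Choice of the key.* Let $\mathcal K$ be the absolutely convex hull of the vectors $\pi(\omega)$, over words avoiding $U$. Let $\|\cdot\|_{\mathcal K}$ be the norm on their span with unit ball $\mathcal K$. By John's theorem [16], this span has an inner product norm satisfying $\|\cdot\|\le\|\cdot\|_{\mathcal K}\le\sqrt N\|\cdot\|$.

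For a set $I$ of layers, put $D_I=\prod_{k\in I}D_k$. A product of $\ell$ vectors $\bar\pi_k$ from distinct layers lies in $\mathcal K$. Applying Lemma 2 to (10), for each of the $m^\ell$ choices of actions, gives
$$E\sum_{|I|=\ell}\|D_I\|_{\mathcal K}^2\le CnL^\ell K^{-\ell}=o(n^{-12}).$$
By (4), the mean of $L^{-1}\sum_k\chi_k(U)$ is at most $2|U|/n\le\epsilon/2$. Markov's inequality now yields a key in $\Omega$ such that
$$D_I\in n^{-6}\mathcal K\quad\text{whenever }|I|=\ell,\qquad\frac1L\sum_k\chi_k(U)\le\epsilon.\tag{13}$$
Fix this key.

*The lock.* We bypass the states of $U$ by setting
$$\nu_k=\alpha_k\big[\chi_k1_{U^c}+\gamma\chi_k(U)\nu_{k-1}\big].$$
By (5) and induction, the integral of $V$ against the bracket lies in $\gamma\lambda^{k-1}[1-\epsilon,1]$. Hence some $\alpha_k\in(0,1]$ gives $\nu_k(V)=\lambda^k$, and $\nu_k$ is a subprobability.

Put $\rho_k=\bar\rho_k+\gamma\chi_k(U)$. By (9),
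$$G(\nu_L)=\prod_{k=1}^L\alpha_k(\rho_k+D_k).\tag{14}$$
Let $\bar G=\prod_k\alpha_k\rho_k$ be the constant term in the expansion of this product.

Consider a nonempty set $I$, with $j\ell\le|I|<(j+1)\ell$. Split it into $j$ groups of size $\ell$ and a remainder. Each full group contributes an element of $n^{-6}\mathcal K$. Each $D_k$ is a combination of vectors $\pi(s,a)$, $s\notin U$, whose coefficients have total modulus at most $m$. A nonempty remainder therefore contributes an element of $m^\ell\mathcal K$.

There are at most $T$ groups in all, so Lemma 3a) gives
$$|D_I|\le n^{-6j}m^\ell n^{5(j+1)}\le n^6\epsilon^{|I|},$$
where the last step uses $n\ge(m/\epsilon)^\ell$.

Expand (14). Using (9), (13), the arithmetic-geometric mean inequality and (3), we obtain
$$|G(\nu_L)-\bar G|\le n^6\prod_k(\rho_k+\epsilon)\le n^6\Big(\frac1m+3\epsilon\Big)^L\le n^6(1-5\epsilon)^L\lambda^{2L}\le\varrho,$$
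where $\varrho=n^{-4}\lambda^{2L}$. Likewise $\bar G\le\varrho$.

*Cancellation.* Apply Lemma 3b), with $Z$ the set of all toll states and $\xi=(\bar G-G(\nu_L))/\varrho$. Put
$$\nu=\frac12\nu_L+\frac{n^2\varrho}{2M^2}\nu_Z.$$
This is a subprobability from which $\mathsf t$ and the whole pool are reachable, so (A1) holds. *Every* agent now has the same cost:
$$G_i(\nu)=g:=\frac{\bar G}2+\frac{n^2\varrho}4\le n^{-2}\lambda^{2L}\le u_e^2.$$

Since $|V|\le M$, we also have $\nu(V)\ge\lambda^L/4$, that is, $\gamma\nu(V)\ge2u_e$. Lemma 1 applies and gives $E_i\{\phi\Delta\}=0$ for all $i$. This proves a), and shows that $J^{(0)}(\theta^{(1)}+\tau v)=0$ for all $\tau\ge0$. On this ray the greedy action at $\mathsf c$ is action 1, so (6) gives b). ■

*Remark 1:* In this example, $A_i(v)v=-E_i\{\phi\Delta\}=0$ for every $i$. Assumption (A9) of [1] therefore fails for *all* weights, and the set of stationary points is unbounded. Exploration is not lacking: if the behaviors are fully mixed, each agent visits every state-action pair and each $C_i$ is nonsingular.

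*Remark 2:* The two problems share $P$, all $\mu_i$ and all $b_i$. Their mean ODEs still coincide if one uses a Gibbs target, changes the communication graph, or also applies consensus to the auxiliary variables. No procedure based only on $\phi$, $P$, $\mu_i$ and $b_i$ can choose an optimal action at $\mathsf c$ for both problems. Procedures that inspect individual rewards are not covered.

In Theorem 2 the kernel is fitted to the behaviors, so one might hope to escape by randomizing them. A *random design* is a random choice of $N$, the behaviors and the weights. Its law may depend on the features.

*Theorem 3:* Let $\gamma^2m>1$ and $\eta\in(0,1)$. There are $p$, $L$ and $n_0$, depending only on $m$, $\gamma$ and $\eta$, such that for every $n\ge n_0$ some $p$ linearly independent features on $n$ states have the following property.

For every law of a random design there are a fixed kernel satisfying (A1) and two fixed rewards satisfying (A2) and (6) such that:

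a) every policy returns to $\mathsf o$ within $L+4$ steps;

b) $E\,J^{(0)}(\theta^{(1)})=E\,J^{(1)}(\theta^{(0)})\le n^{-1+\eta}$;

c) for $j\in\{0,1\}$ and $t>0$, with probability at least $1-tn^{-1+\eta}$, every solution of (2) for $r^{(j)}$ that starts at $\theta^{(1-j)}$ has only suboptimal greedy actions at $\mathsf c$ throughout $[0,t]$.

*Proof:* Take $\ell=1$, $U=\emptyset$ and $L=\lceil\epsilon^{-1}\ln(64m)\rceil$. Choose $d$ with $7m/(d+7m)<\eta$.

We first remove the low moments of $f_a$. For multi-indices with $|\alpha|<d$, take bounded functions $\varphi_\alpha$ supported on $[1,2]^m$ such that $\int z^{\alpha'}\varphi_\alpha=1_{\{\alpha=\alpha'\}}$ whenever $|\alpha'|<d$. They exist because the monomials are linearly independent on that cube. Put
$$e_a(z)=-\sum_{1\le|\alpha|<d}R^{-m-|\alpha|}\varphi_\alpha(z/R)\int\tilde z^\alpha f_a(\tilde z)\,d\tilde z .$$
All moments of $f_a+e_a$ of order below $d$ vanish. The function $e_a$ is $O(R^{-m-1})$ and is supported on $[R,2R]^m$. Fix a constant $R$ so large that this cube misses $\Gamma$ and $\sum_{a,y}|e_a(y-\psi)|\le\epsilon$ for every $\psi\in\mathbb R^m$.

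Fix a key in $\Omega$. For a toll state $s$ in layer $k$, put $P_0=0$ and
$$e(s,a)=\frac{e_a(z)}{K^dn_s},\qquad h_k(s)=\frac\epsilon n+\sum_a|e(s,a)|,\qquad\zeta(s,a)=\frac34+\frac{e(s,a)}{4h_k(s)}.$$
The total mass $|h_k|$ is at most $2\epsilon$. Starting from $g_0=1$, define
$$\nu_k=\alpha_k\big[\chi_k+4g_{k-1}M^{-2}h_k\big],\qquad g_k=\alpha_kg_{k-1}(\bar\rho_k+3|h_k|),$$
where $\alpha_k$ is chosen so that $\nu_k(V)=\lambda^k$.

If $g_{k-1}\le1$, the bracket has mass at most $1+\epsilon$, and its integral of $V$ lies in $\gamma\lambda^{k-1}[1-2\epsilon,1+\epsilon]$. Thus $0<\alpha_k\le(1-3\epsilon)/(1-2\epsilon)$, and $\nu_k$ is a subprobability. By induction, $g_k\le(1/m+7\epsilon)^k\le1$. In particular,
$$g_L\le(1-\epsilon)^L\lambda^{2L}\le u_e^2.$$
Apply Lemma 1 with $\nu=\nu_L$ and $g=g_L$. The resulting kernel depends only on the key, and it satisfies (A1) and a).

Put $\tilde D_k=D_k+\sum_{s,a}e(s,a)\pi(s,a)$, with the sum taken over the toll states of layer $k$. From (9) and the definition of the tolls,
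$$G(\nu_k)-g_k=\alpha_k\big[(\bar\rho_k+D_k)(G(\nu_{k-1})-g_{k-1})+g_{k-1}\tilde D_k\big].$$
The components of $\bar\rho_k+D_k$ lie in $[0,1]$, so $|G_i(\nu_L)-g_L|\le\sum_k|\tilde D_{k,i}|$.

The vector $\tilde D_k$ is (10) with $f_a+e_a$ in place of $f_a$. For every fixed behavior, Lemma 2 therefore gives $E\{\tilde D_{k,i}^2\mid\Omega\}\le CK^{-d}$. Here $u_e$ is a constant, so (8) gives, for every fixed design,
$$E\{J^{(0)}(\theta^{(1)})\mid\Omega\}\le CK^{-d}\le n^{-1+\eta}.$$
Averaging over the design and applying Fubini's theorem, we find one key satisfying b).

Along a solution of (2), at almost every time, the derivative of $V_\theta(s)$ equals that of $Q_\theta(s,a)$ for every maximizing action $a$. Hence $\dot F_i=-A_i\dot\theta$ and $\dot J=-2\|\dot\theta\|^2$. By the Cauchy–Schwarz inequality,
$$\|\theta(t')-\theta(0)\|^2\le tJ(\theta(0))/2\qquad(t'\le t).$$
The action gap at $\mathsf c$ is $\gamma u_e\theta_1-\theta_2$. It starts at $\pm1$ with the wrong sign and changes by at most $\sqrt{tJ(\theta(0))}$. Markov's inequality and b) give c). ■

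*Remark 3:* The delay in Theorem 3 does not come from scaling: $\|\phi\|$ and $\|\theta^{(1)}\|$ are $O(K^7)$, hence at most $n^\eta$. Nor is the Bellman error itself small. We have $\alpha_k\ge1/2$, $\bar\rho_k\ge1/(2m)$, $\kappa\ge1/8$ and $\mu_i(\mathsf e)\ge1/(3L+12)$. Since $\Delta=\kappa g_L/u_e$ at $\mathsf e$, every agent's unprojected mean square Bellman error at the wrong parameter is bounded below independently of $n$. The information is lost in the projections.

## V. An Example

The cancellation can be checked by hand for *state-invariant* behaviors, the kind simulated in [1]. Let $m=2$ and $\gamma=0.9$. Keep the states $\mathsf o,\mathsf c,\mathsf e,\mathsf t$, and use four layers with two states $(k,1)$ and $(k,2)$ each.

Let $\nu_k$ be uniform on layer $k$. At $(k,j)$, action $j$ leads to $\nu_{k-1}$ and has $u=\gamma^k$. The other action leads to $\mathsf o$ and has $u=0$. Take the two features $u$ and $\phi_2$, and set
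$$u_e=\frac{\gamma^5}2,\qquad\nu=\nu_4,\qquad\kappa=\frac{u_e^2}{2u_e^2-1/16}\approx0.779.$$

Every state-invariant behavior passes each layer with probability exactly $1/2$. Its cost is therefore $1/16$, and the calculation in (7) gives $E_i\{\phi\Delta\}=0$. On this 12-state MDP, no number of state-invariant agents separates the two rewards through (1).

A single agent that reads the features and plays action $j$ at $(k,j)$ does separate them. The construction of Section III removes that possibility.

## VI. Conclusion

For stationary behaviors that must work for all transition laws, the worst-case number of agents needed by the distributed Greedy-GQ criterion is one when $\gamma\le1/\sqrt m$, and $\Theta(n)$ otherwise. Above the threshold, a constant number of features is enough to force the linear bound. For randomized designs of any size, the mean ODE can keep a suboptimal action for a time almost linear in $n$.

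We have not optimized the constants, and the least number of features that forces $\Theta(n)$ agents remains open. Behaviors that adapt to the current parameter, as in [17], lie outside our lower bounds and are a natural way to go beyond [1].
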